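# The Denoising Limit: How Far a Generative Model Can Refine Its Own Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Gaussian noise can be removed from a finite dataset. Suppose that the data suffice to learn the noisy distribution to accuracy $\varepsilon$, and that a denoiser with noise-prediction loss $k$ is available at the noise level of the data and above. For $1\ll\log(1/\varepsilon)\ll k$, the fraction of the noise variance that can be removed in the worst case is asymptotically
$$\frac4\pi\sqrt{\frac{\log(1/\varepsilon)}{k}} .$$
Below this limit we find the exact exponent of the minimax total variation error. Above it, the error of every algorithm tends to one, however many rounds of retraining it performs. The limit does not involve the ambient dimension, and for arbitrary distributions on $\mathbb R^d$ it holds with $k=d$. One pass over the data attains it, using a denoiser that need not approximate the true score and may have been fitted to the same data. The proof also gives a sharp, dimension-free reverse data processing inequality for Gaussian noise.

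## 1 Introduction

A noisy sample can supervise a diffusion model at its own noise level and at every higher one (Daras et al., 2024). Samples with unknown defects can be used in the same way once enough noise has been added to hide the defects (Daras et al., 2025b). In both cases the low noise levels are left to a small clean set.

Ambient Dataloops (Rodriguez-Munoz et al., 2026a) moves this boundary. The trained model partially denoises its training set, a new model is trained on the result, and the cycle repeats. Its authors observe that performance first improves and then deteriorates. They attribute this in part to an inherent denoising limit of a finite dataset, beyond which any algorithm must fail. Their analysis does not locate this limit. This leads to our question: *how much noise can a model remove from its own training set, and which property of the model decides the answer?*

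We answer this question with a sharp constant. Let the target belong to a class of $M$ distributions, and let $n$ noisy samples be given. The deciding property is the model's noise-prediction loss $k$ at the levels where it already has data. In the worst case, removing a fraction $\delta$ of the noise variance, with $k^{-1/2}\ll\delta\ll1$, takes
$$n=\log M\cdot\exp\Big(\big(\tfrac{\pi^2}{8}+o(1)\big)\,k\delta^2\Big)$$
samples. With a larger constant in the exponent, one pass of an explicit procedure has vanishing error. With a smaller constant, the output of every algorithm is almost singular to the target. A clean set of size $o(\log M)$ does not move the threshold.

## 2 Background and Related Work

**Diffusion models.** We index noise by its variance, so $p_\tau=p*\mathcal N(0,\tau I_d)$. Throughout, $Z$ is a standard Gaussian. A denoiser is a measurable map $h(y,\tau)\in\mathbb R^d$. If $Y=X+\sqrt\tau Z$, then $\|h(Y,\tau)-X\|^2/\tau$ is the squared error of the corresponding prediction of $Z$. This is the usual noise-prediction loss.

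**Finite datasets and imperfect data.** Full Gaussian deconvolution has logarithmic rates over classical smoothness classes (Carroll and Hall, 1988; Fan, 1991). Lu et al. (2025) discuss the consequences for diffusion training. Faster rates hold in dimension one when the target is itself supersmooth (Butucea and Tsybakov, 2008). Daras et al. (2025a) compare clean and noisy samples for finite mixtures. Rodriguez-Munoz et al. (2026b) give conditions under which transporting imperfect samples toward clean ones reduces Wasserstein error. None of these results identifies the lowest reachable noise level in high dimension.

**Divergences along the heat flow.** Strong data processing inequalities say that noise erases differences at least at a certain rate (see Klartag and Ordentlich, 2024). We need a bound in the other direction. Baliga (2026) compares rates of erasure at different times under curvature and posterior covariance assumptions. Our distributions may be arbitrary. In particular they may be random codes, whose critical windows under Gaussian diffusion have width about $d^{-1/2}$ (see Chen and Wang, 2026).

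**Sources of the tools.** Adding noise and extrapolating backwards is the SIMEX idea of Cook and Stefanski (1994). Linear estimators with complex-analytic guarantees appear in population recovery (Polyanskiy et al., 2017). Batenkov et al. (2018) obtain extrapolation exponents for entire functions by potential theory. Our weights come from classical spectral factorization (Wiener, 1949), and we claim no novelty for this one-dimensional ingredient. We also use the sequential view of Gaussian observations from stochastic localization (El Alaoui and Montanari, 2022), soft covering (Wyner, 1975; Han and Verdú, 1993), and minimum distance selection (Yatracos, 1985).

The new steps are two reductions. The first uses an arbitrary denoiser to turn dataset refinement into one-dimensional extrapolation. The second embeds the hardest extrapolation problem into high-dimensional distributions without losing the constant.

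## 3 Method

**Problem Setting.** We receive independent samples $Y_1,\dots,Y_n$ from a law within total variation $\varepsilon_0$ of $p_t$. The bias $\varepsilon_0\ge0$ accounts for unknown corruptions that the noise has not fully hidden. The goal is to learn $p_s$, where $s=(1-\delta)t$. An integer $M\ge2$ bounds the number of candidate models. Put
$$\varepsilon=\max\Big\{\varepsilon_0,\sqrt{\tfrac{\log M}{n}}\Big\},\qquad L=\log\frac1\varepsilon,\qquad \delta_*=\frac4\pi\sqrt{\frac Lk},\tag{1}$$
where $k$ comes from the following definition.

**Definition 3.1.** A denoiser $h$ is *$(k,\gamma)$-accurate for $p$* if, for $X\sim p$ and every $\tau\ge t$,
$$\mathbb P\big(\|h(X+\sqrt\tau Z,\tau)-X\|^2>k\tau\big)\le\gamma .$$

Here are three examples, with $u=\log(1/\gamma)$.

- The identity is accurate for every law on $\mathbb R^d$ with $k=d+2\sqrt{du}+2u$. Indeed, $\chi^2_d$ exceeds this value with probability at most $e^{-u}$ (Laurent and Massart, 2000).
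- For data on a subspace, orthogonal projection gives the same bound with $d$ replaced by the dimension of the subspace.
- If the support lies within distance $r$ of a set of $e^H$ points, the nearest-point map is accurate with $k=18r^2/t+16(H+u)$. To see this, compare the chosen point with a point within $r$ of $X$. The error is at most $3r+2\sqrt\tau\max_v\langle v,Z\rangle_+$, with the maximum over at most $e^H$ unit vectors, and a union bound applies.

**Algorithm.** Fix an integer $m\ge4$. Let $c_j=\sqrt{2/k}\,(j-1)/m$ for $1\le j\le m$, and let
$$x_0=\frac{\delta\sqrt{k/2}}{1-2/m},\qquad x_1=\sqrt{2mL}.$$
The procedure has two steps.

◇ **Restoration at strength $x\in[x_0,x_1]$.** Given a data point $Y$, let $u=(1-xc_j)_{j\le m}$. Draw a centered Gaussian $(G_1,\dots,G_m)$ with covariance $(msI_m-t\,uu^\top)\otimes I_d$. For $j=1,\dots,m$, compute
$$V_j=(1-xc_j)\,Y+xc_j\,h\Big(\bar V_{j-1},\frac{ms}{j-1}\Big)+G_j,\qquad \bar V_j=\frac1j\sum_{i\le j}V_i .\tag{2}$$
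The middle term is absent for $j=1$. Output $T_x(Y)=\bar V_m$.

◇ **Weighting.** Let $w$ be the real function on $[x_0,x_1]$ defined in Appendix A. It does not depend on $h$ or on the data. For each $Y_i$, draw a strength $x^{(i)}$ from the density $|w|/\|w\|_1$. Store $T_{x^{(i)}}(Y_i)$ with weight $\|w\|_1\operatorname{sign}w(x^{(i)})$.

For a function $f$, let $\hat\mu(f)$ be the weighted sum of $f$ over the stored points, divided by $n$.

**Discussion.** At $x=0$ the output would be an exact sample of $p_s$, but the covariance in the first step would not be positive semidefinite. For $x\ge x_0$ the step is feasible, because the model supplies part of the signal. The model's mistakes enter as a shift of Gaussian variables by at most $x$ standard deviations in total. The resulting bias is therefore, up to a negligible error, an entire function of $x$ with controlled growth. The weights extrapolate this function to $x=0$.

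**Comparison with Ambient Dataloops.** Posterior sampling calls the model between levels $t$ and $s$, where the noisy data gave no direct supervision. Recursion (2) calls it only at levels above $t$. The model's bias is cancelled by the weights, some of which are negative.

**Potential limitations.** The limit is a worst-case statement in total variation. A particular model class, or a weaker metric such as FID, can allow more. Definition 3.1 controls the tail of the loss, which is stronger than controlling its mean. Refinement costs $m-1$ denoiser calls per point, but we make no computational claim about fitting a model to the refined set.

## 4 Theoretical Modeling

**Setting.** The error below the limit is described by the function
$$E(\alpha)=\sup_{y\ge0}\Big\{-\Phi(y)-\frac{4\alpha y}{\pi}\Big\},\qquad \Phi(y)=\frac2\pi\big((1+y^2)\operatorname{arccot}y-y\big)-1 .\tag{3}$$
Here $\Phi$ decreases from $0$ to $-1$, and $\Phi'(y)=-\frac4\pi(1-y\operatorname{arccot}y)$ increases from $-4/\pi$ to $0$. Hence $E$ is convex and continuous, with $E(0)=1$, $E(1)=0$, and $0<E<1$ in between. For example, $E(1/2)\approx0.12$.

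**Prior results.** Rodriguez-Munoz et al. (2026a) show that, under a log-Sobolev inequality, restoration contracts KL divergence up to an additive score error. That error must be small at the levels through which the samples are restored. In our problem these are the levels in $[s,t]$, so the assumption concerns exactly what has to be learned.

**Refinement with an imperfect model.** Our first result makes no assumption on the model at those levels. Its conditions are
$$m\ge4,\qquad L\ge2,\qquad k\ge m^3L,\qquad\gamma\le\varepsilon^{3m},\qquad 0<\alpha_m:=\frac{\delta/\delta_*}{1-2/m}<1.\tag{4}$$
Write $\Delta=\sqrt m\,L^2\varepsilon^{E(\alpha_m)}$.

**Theorem 4.1 (A model can refine its own training set).** *Assume (4). Let $h$ be chosen, possibly using $Y_1,\dots,Y_n$, from a fixed family of at most $M$ denoisers. Suppose that the chosen $h$ is $(k,\gamma)$-accurate for $p$. Then, for every fixed family $\mathcal F$ of at most $M^2$ measurable functions with values in $[0,1]$,*
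$$\mathbb E\max_{f\in\mathcal F}\big|\hat\mu(f)-\mathbb E_{p_s}f\big|\le C\Delta,$$
*where $C$ is an absolute constant.*

See Appendix B.1 for the proof. The refined set can thus replace data at level $s$ when evaluating bounded losses.

**The denoising limit.** An *instance* consists of a dimension $d$, a class $\mathcal C$ of at most $M$ laws on $\mathbb R^d$, and a denoiser that is $(k,\gamma)$-accurate for all of them. An algorithm knows the instance. It receives the $n$ noisy samples and $n_c$ independent clean samples from an unknown $p\in\mathcal C$, and returns any probability measure $\hat p$. Define
$$\mathrm{Risk}=\sup_{\text{instances}}\ \inf_{\text{algorithms}}\ \sup_{p\in\mathcal C,\ \text{noisy law}}\mathbb E\,d_{\rm TV}(\hat p,p_s).$$
We consider sequences of parameters with
$$1\ll L\ll\log(1/\gamma)\ll k,\qquad M\to\infty,\qquad n_c=o(\log M).\tag{5}$$

**Theorem 4.2 (The denoising limit).** *Assume (5), and let $\delta/\delta_*\to\alpha\in(0,\infty)$. Then*
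$$\mathrm{Risk}=\begin{cases}\varepsilon^{E(\alpha)+o(1)}&\text{if }\alpha<1,\\[2pt] 1-o(1)&\text{if }\alpha>1.\end{cases}$$
*The same holds with $k=d$ when the instances are all classes of at most $M$ laws on $\mathbb R^d$, with no denoiser given and $1\ll L\ll d$.*

See Appendix B.4 for the proof. The infimum includes every looping scheme, with any schedule and any amount of computation. The condition on $n_c$ is essentially necessary, since $n_c\gg\log M$ clean samples suffice without noisy data. Taking $\varepsilon_0=0$ and solving $\delta=\delta_*$ for $n$ gives the sample size in Section 1.

**Consequences for looping.** The same limit governs ordinary posterior sampling, provided the current model consists of the noisy marginals of a single distribution $q$.

**Corollary 4.3 (Reverse data processing).** *Let $\varepsilon=e^{-L}$ be arbitrary and assume (4). If one denoiser is $(k,\gamma)$-accurate for both $p$ and $q$, then*
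$$d_{\rm TV}(p_t,q_t)\le\varepsilon\quad\Longrightarrow\quad d_{\rm TV}(p_s,q_s)\le C\Delta .$$
*In that case, posterior sampling from $t$ to $s$ under $q$ maps $p_t$ to a law within $C\Delta+\varepsilon$ of $p_s$.*

*Conversely, let $1\ll L\ll\log(1/\gamma)\ll k$ and $\delta/\delta_*\to\alpha\in(0,\infty)$. There are $p,q$ with a common $(k,\gamma)$-accurate denoiser and $d_{\rm TV}(p_t,q_t)\le\varepsilon$ for which both distances to $p_s$ are at least $\varepsilon^{E(\alpha)+o(1)}$ if $\alpha<1$, and tend to one if $\alpha>1$.*

The bound does not depend on how $q$ was obtained. As long as the current model meets these conditions, its restorations are valid up to the limit after any number of loops.

## 5 Conclusions and Future Work

The denoising limit suggested by Ambient Dataloops exists, is a sharp threshold, and is determined by the accuracy of the data and the loss of the denoiser. One pass reaches it. Two questions remain open: the exact limit when $\log(1/\varepsilon)$ is comparable to $k$, and whether a bound on the mean loss can replace the tail condition in Definition 3.1.

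## A The Refinement Weights

We write $\hat f(\zeta)=\int e^{i\zeta\theta}f(\theta)\,d\theta$, and $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. Constants $C$ may change from line to line. Put $a=\sqrt{2L}$ and $x_*=2a/\pi$, so that $x_0=\alpha_mx_*$. Define
$$\lambda(\theta)=\frac{2(\sin a\theta-a\theta\cos a\theta)}{\pi\theta^3}\mathbf 1_{\theta>0},\qquad \kappa=\varepsilon\sum_{j\ge0}\frac{\lambda^{*j}}{j!},\qquad\kappa^{-1}=\frac1\varepsilon\sum_{j\ge0}\frac{(-\lambda)^{*j}}{j!}.$$
Since $\lambda\in L^1$, these are finite signed measures on $[0,\infty)$, and $\kappa^{-1}$ is the convolution inverse of $\kappa$. The measure $\kappa$ consists of an atom $\varepsilon$ at $0$ and a density $\kappa_1$. The weights are
$$w_0=\kappa^{-1}*\big(\kappa_1\mathbf 1_{[x_0,\infty)}\big),\qquad w(x)=w_0(x)\,e^{-x^2/(2m)}\,\mathbf 1_{x\le x_1}.$$
Both vanish to the left of $x_0$. Let $g=\hat\lambda$, so that $\hat\kappa=\varepsilon e^g$.

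**Lemma A.1 (Spectral factor).** *Let $L\ge2$ and $0<\alpha<1$.*

*(a) For real $u$,*
$$g(au)=L(1-u^2)_++\frac{iL}\pi\Big(2u+(1-u^2)\log\Big|\frac{1+u}{1-u}\Big|\Big).\tag{6}$$
*In particular $|\hat\kappa(\xi)|=\max\{e^{-\xi^2/2},\varepsilon\}$. Also $|\hat\kappa|\le1$ on the upper half-plane, and $\|g\|_2+\|g'\|_2\le CL^{5/4}$.*

*(b) $\|\kappa_1\|_{L^2(0,\alpha x_*)}\le CL^{5/4}\varepsilon^{E(\alpha)}$.*

*(c) For fixed $\alpha$ and $L\to\infty$, $|\kappa|([0,\alpha x_*])\ge\varepsilon^{E(\alpha)+o(1)}$.*

*Proof.* (a) On $(0,\infty)$, $\lambda$ is twice the inverse Fourier transform of $(L-\xi^2/2)_+$. So this function is $\operatorname{Re}g$, and its Hilbert transform is $\operatorname{Im}g$. This gives (6). The norm bounds follow from Plancherel, since $\|\lambda\|_2=Ca^{5/2}$ and $\|\theta\lambda\|_2=Ca^{3/2}$.

In the upper half-plane, $\operatorname{Re}g$ is the Poisson integral of its boundary values, which are even and nonincreasing in $|\xi|$. Evaluating that integral gives
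$$0\le\operatorname{Re}g(\xi+iay)\le g(iay)=\frac L\pi\int_{-1}^1\frac{(1-u^2)\,y}{u^2+y^2}\,du=L\big(1+\Phi(y)\big)\le L.\tag{7}$$

(b) If $\operatorname{Re}z\ge0$, then $|e^z-1|\le|z|e^{\operatorname{Re}z}$. Apply this to $\hat\kappa_1=\varepsilon(e^g-1)$. Plancherel and (7) give
$$\|e^{-ay\theta}\kappa_1\|_2\le e^{L\Phi(y)}\|\lambda\|_2 .\tag{8}$$
On $(0,\alpha x_*)$ we have $ay\theta\le4\alpha yL/\pi$. Optimizing over $y$ proves (b).

(c) For fixed $y>0$, let $\mathcal M(y)=\int e^{-ay\theta}|\kappa|(d\theta)$. It is at least $\hat\kappa(iay)=e^{L\Phi(y)}$. By Cauchy–Schwarz and (8), it is at most $\varepsilon+CL^{5/4}e^{L\Phi(y-1/a)}$. Hence $\mathcal M(y)=e^{L\Phi(y)+o(L)}$.

Given $0<\alpha'<\alpha$, choose $y$ with $\Phi'(y)=-4\alpha'/\pi$. Consider the probability measure $e^{-ay\theta}|\kappa|(d\theta)/\mathcal M(y)$. Chernoff bounds using $\mathcal M(y\pm\eta)/\mathcal M(y)$, for small fixed $\eta$, show that $\theta/x_*\to\alpha'$ in probability under this measure. Undoing the tilt gives
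$$|\kappa|([0,\alpha x_*])\ge e^{L(\Phi(y)+4\alpha'y/\pi)-o(L)}\ge\varepsilon^{E(\alpha')+o(1)}.$$
Now let $\alpha'\uparrow\alpha$. ∎

## B Theoretical Results from Section 4

### B.1 The upper bound

**Lemma B.1 (The weights cancel the model's bias).** *Assume (4). Restoration is well defined for $x\in[x_0,x_1]$, and $\varepsilon\|w\|_1\le C\Delta$. If $h$ is $(k,\gamma)$-accurate for $p$, $Y\sim p_t$, and $0\le f\le1$, then*
$$\Big|\mathbb E_{p_s}f-\int w(x)\,\mathbb Ef(T_x(Y))\,dx\Big|\le C\Delta .$$

*Proof.* **Feasibility.** Let $v=x\sqrt{2/k}$. By (4), $\delta/(1-2/m)\le v\le2/m$. Therefore
$$\frac1m\sum_j(1-xc_j)^2\le1-v\Big(1-\frac1m\Big)+\frac{v^2}3\le1-v\Big(1-\frac2m\Big)\le\frac st .$$
So $msI_m-t\,uu^\top$ is positive semidefinite. Also $\delta\le\delta_*\le1/m$, so every level $ms/(j-1)$ in (2) is at least $t$.

**An entire function.** Write $Y=X+\sqrt tZ$. Set $e_1=0$ and $e_j=h(\bar V_{j-1},ms/(j-1))-X$ for $j\ge2$. By the choice of covariance, (2) becomes
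$$V_j=X+xc_je_j+\sqrt{ms}\,Z_j,$$
where the $Z_j$ are independent standard Gaussians, independent of $X$. This form makes sense for all real $x$.

Define the *truncated* recursion by replacing $e_j$ with $e_j^\circ=e_j\mathbf 1\{\|e_j\|^2\le kms/(j-1)\}$, where $e_1^\circ=0$. Let $\mathbb P_x$ be the law of $(X,V_1,\dots,V_m)$ under it. Since $e^\circ_j$ is a function of $(X,V_1,\dots,V_{j-1})$,
$$\frac{d\mathbb P_x}{d\mathbb P_0}=\Lambda_x:=e^{xS-x^2Q/2},\qquad S=\sum_j\frac{c_j\langle e_j^\circ,V_j-X\rangle}{ms},\qquad Q=\sum_j\frac{c_j^2\|e_j^\circ\|^2}{ms}.$$
The truncation gives $Q\le\frac2{m^2}\sum_j(j-1)=1-1/m$. In particular $S$ has all exponential moments, so
$$F(z)=\mathbb E_0\big[f(\bar V_m)\Lambda_z\big]$$
is entire. We have $F(0)=\mathbb E_{p_s}f$. Since $|\Lambda_{x+iy}|=\Lambda_xe^{y^2Q/2}$,
$$|F(x+iy)|\le e^{(1-1/m)y^2/2}.\tag{9}$$

Under $\mathbb P_0$ we have $\bar V_{j-1}=X+\mathcal N(0,\frac{ms}{j-1}I)$, so the probability of any truncation is at most $m\gamma$. Also $\mathbb E_0\Lambda_x^2=\mathbb E_0[\Lambda_{2x}e^{x^2Q}]\le e^{x^2}$. By Cauchy–Schwarz, for $0\le x\le x_1$ the probability of a truncation under $\mathbb P_x$ is at most
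$$\sqrt{m\gamma}\,e^{mL}\le\sqrt m\,\varepsilon^{m/2}\le\varepsilon.$$
The two recursions agree when no truncation occurs. Hence
$$|F(x)-\mathbb Ef(T_x(Y))|\le\varepsilon\qquad(x_0\le x\le x_1).\tag{10}$$

**Size of the weights.** We have $\hat w_0=(1-e^{-g})-\widehat{\kappa_1\mathbf 1_{[0,x_0)}}/\hat\kappa$. Use $|1-e^{-g}|\le|g|$, $|\hat\kappa|\ge\varepsilon$, and Lemma A.1(b) to get
$$\varepsilon\|w_0\|_2\le CL^{5/4}\varepsilon^{E(\alpha_m)}.$$
By Cauchy–Schwarz, $\varepsilon\|w\|_1\le(\pi m)^{1/4}\varepsilon\|w_0\|_2\le C\Delta$.

**Extrapolation.** Let $G(z)=F(z)e^{-z^2/(2m)}$. By (9), $|G(x+iy)|\le e^{y^2/2-x^2/(2m)}$. Moving the Fourier integral to the line $\operatorname{Im}z=\xi$ gives $|\hat G(\xi)|\le\sqrt{2\pi m}\,e^{-\xi^2/2}$. Since $1-\hat w_0=\widehat{\kappa\mathbf 1_{[0,x_0)}}/\hat\kappa$, Fourier inversion gives
$$\Big|G(0)-\int w_0G\Big|\le C\sqrt m\;|\kappa|([0,x_0))\int\frac{e^{-\xi^2/2}}{\max\{e^{-\xi^2/2},\varepsilon\}}\,d\xi\le C\Delta .$$
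Here the last integral is at most $2a+2/a$, and $|\kappa|([0,x_0))\le CL^{3/2}\varepsilon^{E(\alpha_m)}$ by Lemma A.1(b). Finally,
$$\int_{x_1}^\infty|w_0G|\le(\pi m)^{1/4}e^{-x_1^2/(2m)}\|w_0\|_2\le C\Delta .$$
Thus $|F(0)-\int wF|\le C\Delta$. Combining this with (10) proves the lemma. ∎

*Proof of Theorem 4.1.* Fix an accurate denoiser in the family and a function $f\in\mathcal F$. Then $\hat\mu(f)$ is an average of $n$ independent variables bounded by $\|w\|_1$. By Lemma B.1, its mean is within $C\Delta+\varepsilon_0\|w\|_1\le C\Delta$ of $\mathbb E_{p_s}f$.

There are at most $M^3$ such pairs. By Hoeffding's maximal inequality, the expected largest deviation from the means is at most
$$\|w\|_1\sqrt{2\log(2M^3)/n}\le3\varepsilon\|w\|_1\le C\Delta.$$
This maximum covers the chosen denoiser. ∎

### B.2 A mixture of noise levels

In Appendices B.2 and B.3, $L\to\infty$ and $L/d\to0$. Fix $\nu>1$; constants may depend on it. Put $\ell=\nu\sqrt{2/d}$, and let $\varphi$ be the density of
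$$R=\ell^{-1}\log(\chi_d^2/d).$$
Then $R\to\mathcal N(0,\nu^{-2})$ in law, and $\|\varphi\|_\infty\le\nu$ by Stirling's formula.

The next lemma constructs a function that is almost a probability density centered at $x_*$, but whose convolution with $\varphi$ is of order $\varepsilon$, up to logarithms, on the negative axis.

**Lemma B.2 (A nearly positive kernel).** *There are a constant $A\ge2$ and real functions $K\in L^1$, supported in $[-Aa,\infty)$, such that:*

*(a) $K(x_*+\cdot)$ converges in $L^1$ to the density of $\mathcal N(0,1-\nu^{-2})$;*

*(b) $\|K*\varphi-\kappa_1\|_2\le CL^{5/4}\varepsilon$.*

*Proof.* **The transform of $\varphi$.** We have $\hat\varphi(\zeta)=(d/2)^{-i\zeta/\ell}\,\Gamma(d/2+i\zeta/\ell)/\Gamma(d/2)$. For $u>1$, the product formula gives
$$\Big|\frac{\Gamma(u)}{\Gamma(u+iy)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{y^2}{(u+j)^2}\Big)\le e^{y^2/(u-1)}.$$
Jensen's inequality gives $\mathbb ER\le0$, and hence $\hat\varphi(iv)\ge1$ for $0\le v\le a$. Since $a/\ell=o(d)$, uniformly in $\xi\in\mathbb R$ and $0\le v\le a$,
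$$|\hat\varphi(\xi+iv)|\ge e^{-(1+o(1))\xi^2/(2\nu^2)}.\tag{11}$$
Also $\mathbb ER=O(d^{-1/2})$ and $|(\log\hat\varphi)''(\xi)|\le\ell^{-2}\sum_{j\ge0}(d/2+j)^{-2}\le C$. So $|(\log\hat\varphi)'(\xi)|\le C(1+|\xi|)$.

**A cutoff.** Fix $1<\nu_1<\nu_2<\nu$, and let $\chi=\mathbf 1_{[-\nu_1a,\nu_1a]}*\mathcal N(0,\eta^2)$. For a small enough constant $\eta$:

- $1-\chi\le2\varepsilon$ on $|\xi|\le a$;
- $\chi+|\chi'|\le C$ everywhere, and $\chi+|\chi'|\le Ce^{-\xi^2}$ on $|\xi|\ge\nu_2a$;
- $\chi$ is entire, with $|\chi(\xi+iv)|\le e^{v^2/(2\eta^2)}\chi(\xi)$.

On $|\xi|\le\nu_2a$ we have $|\hat\kappa(\xi)|\le e^{-\xi^2/(2\nu_2^2)}$. With (11), this gives a constant $c>0$ such that
$$|\hat\kappa|\,(\chi+|\chi'|)/|\hat\varphi|\le Ce^{-c\xi^2}\qquad(\xi\in\mathbb R).\tag{12}$$
Define the real function $K_0$ by $\hat K_0=\hat\kappa\chi/\hat\varphi$.

**Property (a) for $K_0$.** Let $\Psi(\xi)=e^{-ix_*\xi}\hat K_0(\xi)$. On $|\xi|\le a/2$, formula (6) gives
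$$g(\xi)=L+ix_*\xi-\xi^2/2+O(|\xi|^3/a),\qquad|g'(\xi)-ix_*|\le C|\xi|.$$
So $\Psi\to e^{-(1-\nu^{-2})\xi^2/2}$ pointwise, and in $L^2$ by (12). Moreover,
$$|\Psi'(\xi)|\le Ce^{-c\xi^2}\big(1+|\xi|+|g'(\xi)-ix_*|\big).$$
This is bounded in $L^2$, because on $|\xi|>a/2$ the Gaussian factor absorbs the powers of $L$ coming from $x_*$ and $\|g'\|_2$. By Plancherel, $K_0(x_*+\theta)$ converges in $L^2$, and $\theta K_0(x_*+\theta)$ is bounded in $L^2$. The mass of $|K_0(x_*+\cdot)|$ outside $[-T,T]$ is therefore $O(T^{-1/2})$. Convergence in $L^1$ follows.

**Property (b) for $K_0$.** The transform of $K_0*\varphi-\kappa_1$ is $\varepsilon\chi-(1-\chi)\hat\kappa_1$. The second term has modulus at most $4\varepsilon$ on $|\xi|\le a$, and at most $\varepsilon|g|$ elsewhere. The $L^2$ norm is thus at most $CL^{5/4}\varepsilon$.

**Support.** For $0\le v\le a$ we have $|\hat K_0(\xi+iv)|\le e^{L/\eta^2}\chi(\xi)e^{\xi^2/2}$, whose integral is at most $e^{CL}$. Moving the inversion integral to height $a$ gives $|K_0(\theta)|\le e^{CL+a\theta}$. For a large enough constant $A$, the mass of $|K_0|$ to the left of $-Aa$ is at most $\varepsilon$. Set $K=K_0\mathbf 1_{[-Aa,\infty)}$. Both properties persist, since $\|\varphi\|_2\le C$. ∎

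### B.3 Distributions that separate at the limit

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $d_{\rm TV}\le H$, and that $H^2$ is subadditive over products.

**Lemma B.3 (Hard distributions).** *Fix an integer $B\ge2$, and let $\delta=(\alpha+o(1))\frac4\pi\sqrt{L/d}$ with $\alpha>0$. There are laws $p^1,\dots,p^B$ on $\mathbb R^d$ such that, for all $b\ne b'$,*
$$H(p_t^b,p_t^{b'})=o(\varepsilon),\qquad d_{\rm TV}(p^b_s,p_s^{b'})\ge\begin{cases}\varepsilon^{E(\alpha)+o(1)}&\text{if }\alpha<1,\\1-o(1)&\text{if }\alpha>1.\end{cases}$$

*Proof.* By scaling, take $t=1$. It suffices to obtain $H\le L^C\varepsilon$. Indeed, we can then replace $\varepsilon$ by $\varepsilon e^{-\sqrt L}$, which changes $L$ by a factor $1+o(1)$.

**Radial coordinates.** Take $K$ from Lemma B.2. Put $\psi=K*\varphi$, $\theta_0=Aa$, and
$$\tau(\theta)=e^{\ell(\theta+2\theta_0)},\qquad r(y)=\frac1\ell\log\frac{\|y\|^2}{d\,\tau(0)} .$$
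Note that $\tau(0)\to1$. For an integrable function $u$ on $[-2\theta_0,\infty)$, define a signed measure on $\mathbb R^d$ by
$$u^\sharp=\int\mathcal N\big(0,(\tau(\theta)-1)I_d\big)\,u(\theta)\,d\theta .$$
Its noisy version $u^\sharp_1$ is radial, and the image of $u_1^\sharp$ under $r$ has density exactly $u*\varphi$. The ball $\{r(y)\le r\}$ has volume $V(r)=V(0)e^{\ell dr/2}$.

The Chernoff bound $\mathbb P(\chi^2_d\le de^{-v})\le e^{-d(e^{-v}-1+v)/2}$ gives
$$\int_{r<-2\theta_0}|\psi|\le\|K\|_1\,\mathbb P(R<-\theta_0)\le\varepsilon^2.$$
Choose $r_{\max}>0$ with $\int_{r>r_{\max}}|\psi|\le\varepsilon^2$. Split
$$K_1^\sharp=f_{\rm in}+f_{\rm out}+f_{\rm rest},$$
where $f_{\rm in}$ is the restriction to $-2\theta_0\le r\le0$ and $f_{\rm out}$ is the restriction to $0<r\le r_{\max}$. Since $\|\psi\|_2\le C$,
$$\|f_{\rm rest}\|_1\le2\varepsilon^2,\qquad\|f_{\rm out}\|_2^2\le\int_0^\infty\frac{\psi(r)^2}{V'(r)}\,dr\le\frac C{V(0)}.\tag{13}$$

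**Random codebooks.** Draw $B$ codebooks of $N$ points each, independently and uniformly from a cube of volume $\Omega=N\varepsilon^4V(0)$. Take $N$ so large that the sum of the cube and the ball $\{r\le r_{\max}\}$ has volume at most $2\Omega$. Let $\mu_b$ be the uniform measure on codebook $b$.

A variance computation gives $\mathbb E\|(\mu_b-\mu_{b'})*f_{\rm out}\|_2^2\le2\|f_{\rm out}\|_2^2/N$. By Cauchy–Schwarz and (13),
$$\mathbb E\|(\mu_b-\mu_{b'})*f_{\rm out}\|_1\le C\varepsilon^2.\tag{14}$$

Let $\mathcal B=\{r\le r_1\}$, where $\ell r_1=-12L/d$. Then $NV(r_1)/\Omega=\varepsilon^2$. Summing over ordered pairs of distinct points from all the codebooks, define
$$\mathcal I=\frac1N\sum_{z\ne z'}\int_{z+\mathcal B}|K^\sharp_s(y-z')|\,dy .$$
A given $y$ lies in $z+\mathcal B$ with probability at most $V(r_1)/\Omega$. So $\mathbb E\mathcal I\le B^2\varepsilon^2\|K\|_1$. Fix codebooks for which $\mathcal I$ and all the norms in (14) are at most $C\varepsilon^2$.

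**The distributions.** With $K_-$ the negative part of $K$, let
$$\beta=K_-+\frac{\mathbf 1_{[-2\theta_0,0]}}{2\theta_0L},\qquad p^b=\frac1{Z_0}\Big(\mu_b*K^\sharp+\sum_{i=1}^B\mu_i*\beta^\sharp\Big),\qquad Z_0=\int K+B\int\beta .$$
These are probability measures, because $\beta\ge0$ and $K+\beta\ge0$. Lemma B.2(a) gives $Z_0\to1$.

**Closeness at level $1$.** If two densities satisfy $P-P'=u+v$, then
$$(\sqrt P-\sqrt{P'})^2\le\frac{(u+v)^2}{P+P'}\le\frac{4u^2}{P+P'}+2|v| .$$
The last step follows by treating $|u|\ge|v|$ and $|u|<|v|$ separately. Apply this to $P=p_1^b$, $P'=p_1^{b'}$ and $u=Z_0^{-1}(\mu_b-\mu_{b'})*f_{\rm in}$. By (13) and the choice of codebooks, $\|v\|_1\le C\varepsilon^2$.

For $i\in\{b,b'\}$ we have $P+P'\ge Z_0^{-1}\mu_i*\beta^\sharp_1$. Cauchy–Schwarz gives
$$(\mu_i*f_{\rm in})^2\le(\mu_i*\beta_1^\sharp)\,\big(\mu_i*(f_{\rm in}^2/\beta_1^\sharp)\big).$$
Hence
$$H^2(p_1^b,p_1^{b'})\le C\int_{-2\theta_0}^0\frac{\psi^2}{\beta*\varphi}\,dr+C\varepsilon^2 .$$
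On this interval, $\beta*\varphi(r)\ge\mathbb P(r\le R\le r+2\theta_0)/(2\theta_0L)\ge1/(6\theta_0L)$. Also $\kappa_1$ vanishes there. Lemma B.2(b) now gives $H\le L^C\varepsilon$.

**Separation at level $s$.** Let $\rho=\int_{\mathcal B}|K_s^\sharp|$. Let $U_b$ be the set of points that lie in exactly one of the $BN$ balls $z+\mathcal B$, with that $z$ in codebook $b$. At such a point,
$$|(\mu_b-\mu_{b'})*K_s^\sharp|(y)\ge\frac1N\Big(|K_s^\sharp(y-z)|-\sum_{z'\ne z}|K_s^\sharp(y-z')|\Big).$$
Integrate over $U_b$. The first term contributes at least $\rho-\mathcal I$, and the second removes at most $\mathcal I$. The same holds on the disjoint set $U_{b'}$. Therefore
$$d_{\rm TV}(p^b_s,p_s^{b'})\ge(\rho-2\mathcal I)/Z_0.\tag{15}$$

To bound $\rho$, let $x=\alpha x_*/\nu^2$. Then $\ell x=(1/\nu+o(1))\delta$ and $\ell r_1=o(\delta)$. So the squared radius of $\{r\le x\}$ exceeds that of $\mathcal B$ by $(1/\nu+o(1))d\delta$. For $y\in\partial\mathcal B$ we have $\|y\|^2=(1+o(1))d$ and
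$$\|y+\sqrt\delta Z\|^2-\|y\|^2=\delta\|Z\|^2+2\sqrt\delta\langle y,Z\rangle .$$
Chi-square and Gaussian tail bounds give $\mathbb P(r(y+\sqrt\delta Z)\le x)\le2e^{-cd\delta}$ for some constant $c>0$. This is $o(\varepsilon^2)$, because $d\delta\asymp\sqrt{dL}\gg L$. The probability decreases with $\|y\|$, so the bound holds for all $y\notin\mathcal B$. Since $K_1^\sharp=K^\sharp_s*\mathcal N(0,\delta I)$,
$$\rho\ge\int_{-\infty}^x|\psi|-o(\varepsilon^2).\tag{16}$$

If $\alpha>1$, choose $\nu^2<\alpha$. Then $x-x_*\to\infty$, and the right side of (16) tends to one by Lemma B.2(a).

If $\alpha<1$, Lemmas A.1(c) and B.2(b) give
$$\rho\ge|\kappa|([0,x])-L^C\varepsilon\ge\varepsilon^{E(\alpha/\nu^2)+o(1)},$$
where we used $E(\alpha/\nu^2)<1$. Let $\nu\downarrow1$ along a diagonal sequence. In both cases (15) completes the proof. ∎

### B.4 The denoising limit

*Proof of Theorem 4.2.* **Upper bound.** Let $\alpha<1$. Take $m\to\infty$ so slowly that (4) holds and $m\le L$. Then $\Delta=\varepsilon^{E(\alpha)+o(1)}$.

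Let $\mathcal F$ consist of the indicators of the sets $\{q_s>q'_s\}$ for $q,q'\in\mathcal C$. Output $q_s$, where $q\in\mathcal C$ minimizes $\max_{\mathcal F}|\mathbb E_{q_s}f-\hat\mu(f)|$. Since $p\in\mathcal C$,
$$d_{\rm TV}(q_s,p_s)=\max_{\mathcal F}|\mathbb E_{q_s}f-\mathbb E_{p_s}f|\le2\max_{\mathcal F}|\hat\mu(f)-\mathbb E_{p_s}f| .$$
Theorem 4.1 gives the bound. For arbitrary classes on $\mathbb R^d$, use the identity denoiser with $\log(1/\gamma)=\sqrt{Ld}$. It is accurate with $k=(1+o(1))d$.

**The hard class.** Since $1\ll\log(1/\gamma)\ll k$, the identity is $(k,\gamma)$-accurate for all laws in some dimension $d=(1-o(1))k$. So it suffices to prove the lower bound for classes on $\mathbb R^d$.

Fix $B$, take the laws of Lemma B.3, and let $D$ be their smallest pairwise total variation distance at level $s$. Let $J=\lfloor\log M/\log B\rfloor$. For $\omega\in\{1,\dots,B\}^J$, let $p^\omega$ be the uniform mixture of $J$ blocks, where block $j$ is $p^{\omega_j}$ translated by a vector depending only on $j$. There are at most $M$ such laws. Place the blocks so far apart that there are disjoint sets $O_j$ containing all but $\varepsilon^2$ of the level-$s$ mass of block $j$, for every value of $\omega_j$. Draw $\omega$ uniformly.

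**Most blocks are hidden.** Suppose first that $\varepsilon=\sqrt{\log M/n}$. Draw the noisy samples from $p_t^\omega$, and condition on the block labels of all samples. If block $j$ has $n_j$ noisy samples, their $B$ possible joint laws have a common part of mass at least $1-B\sqrt{n_j}\,o(\varepsilon)$. We can therefore generate these samples by first tossing a coin, independent of $\omega$, that decides whether they come from the common part.

Call a block *hidden* if the coin selects the common part and the block contains no clean sample. A block fails to be hidden with probability at most
$$n_c/J+B\sqrt{n/J}\;o(\varepsilon)=o(1).$$

If instead $\varepsilon=\varepsilon_0$, draw the noisy samples from $p_t^{(1,\dots,1)}$ for every $\omega$. Lemma B.3 shows that this is admissible. Call a block hidden if it contains no clean sample.

In both cases, given the labels, the coins, the data and the output $\hat p$, each hidden $\omega_j$ is uniform.

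**Error on hidden blocks.** Let $\hat p_j$ be the restriction of $\hat p$ to $O_j$. Let $P_j^b$ be $1/J$ times the restriction to $O_j$ of the translate of $p_s^b$. Then $p_s^\omega$ is the sum of $\sum_jP_j^{\omega_j}$ and a positive measure of mass at most $\varepsilon^2$.

For $b\ne b'$ we have $\|P_j^b-P_j^{b'}\|_1\ge2(D-\varepsilon^2)/J$. By the triangle inequality, the average over $b$ of $\|\hat p_j-P_j^b\|_1$ is at least $(D-\varepsilon^2)/J$. Summing over hidden blocks gives
$$\mathbb E\,d_{\rm TV}(\hat p,p_s^\omega)\ge\big(\tfrac12-o(1)\big)D-\varepsilon^2 .$$
This proves the lower bound for $\alpha<1$.

For $\alpha>1$, let $\wedge$ denote the minimum of two measures. Separating the largest $P_j^b$ at each point gives
$$\sum_b\|\hat p_j\wedge P_j^b\|_1\le\|\hat p_j\|_1+\sum_{b<b'}\|P_j^b\wedge P_j^{b'}\|_1\le\|\hat p_j\|_1+\frac{B^2(1-D)}J .$$
A block that is not hidden contributes at most $1/J$ to the overlap $\|\hat p\wedge p_s^\omega\|_1$. Since $D\to1$,
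$$1-\mathbb E\,d_{\rm TV}(\hat p,p^\omega_s)=\mathbb E\|\hat p\wedge p_s^\omega\|_1\le\frac1B+o(1).$$
As $B$ is arbitrary, the risk tends to one. ∎

*Proof of Corollary 4.3.* Apply Lemma B.1 to $p$ and to $q$, with the same denoiser. The two weighted integrals differ by at most $\varepsilon\|w\|_1\le C\Delta$, which gives the first claim.

Posterior sampling under $q$ is a Markov kernel that maps $q_t$ to $q_s$. It therefore maps $p_t$ to a law within $\varepsilon$ of $q_s$, which gives the second claim. The same observation and Lemma B.3 with $B=2$, in dimension $d=(1-o(1))k$ with the identity denoiser, give the converse. ∎
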